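# WHICH CONCEPT CLASSES HAVE EARLY PREDICTORS?

Claude

*Autonomous unpublished manuscript*

## Abstract

An *early predictor* uses a few random examples to guess the label of almost every instance slightly better than chance. A plain majority vote of independent copies is then a strong learner. We determine which concept classes have distribution-free early predictors whose sample size stays bounded as the error $\epsilon$ tends to zero. They are exactly the classes that do not contain arbitrarily large copies of one pattern, the *alternating tree*. Every other class of finite VC dimension needs $\Theta(1/\sqrt\epsilon)$ examples per voter, however large the committee, so no intermediate rate occurs. Linear separators are of this second kind from dimension three on. Under bounded (Massart) noise the dividing line moves: bounded sample size is possible exactly for classes of finite Littlestone dimension, and each voter then needs to read only one label.

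## 1 Introduction

A learner that aims at error $\epsilon$ generally needs a number of examples proportional to $1/\epsilon$. A member of a committee may need far fewer. Fine, Gilad-Bachrach, Shamir and Tishby [10] observed that it is enough for each member to have a small advantage at almost every instance, and called such a member an early predictor. For homogeneous linear separators under the uniform distribution they built one from a single example, and it serves for every $\epsilon$.

The sample size of a member governs its tolerance to noise. The chance that a sample is clean decays exponentially with its size, and so does the advantage that survives the standard correction for noise (see also Blum, Kalai and Wasserman [5]). In the scheme of [10], everything is general except the construction of the predictor, which is given for one class and one distribution. We ask for which classes it can be done with no assumption on the distribution.

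Known results on voting do not answer this. Boosting uses small samples, but draws them from adaptively modified distributions. Bagging [7] leaves the distribution alone, and Larsen [15] proved that it is an optimal PAC learner, but his bags contain a constant fraction of the data. The quantum learner of Salmon, Strelchuk and Gur [20] makes $\tilde O(d/\sqrt\epsilon)$ queries for VC dimension $d$. Through the polynomial method [3] it points to voters of that size, which still grows as $\epsilon\to0$. We show that whether such growth is necessary is decided by a combinatorial property strictly between finite Littlestone dimension and finite VC dimension.

### 1.1 Summary of Results

Let $X$ be countable, let $\mathcal C\subseteq\{\pm1\}^X$ be nonempty, and put $Z=X\times\{\pm1\}$. A sample, or a distribution on $Z$, is *realizable* if one concept in $\mathcal C$ agrees with all its examples. A *predictor of size* $k\ge1$ is a map $P:Z^k\times X\to[-1,1]$, read as the mean of a random $\pm1$ vote. Write
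$$p_x(\mu)=E_{S\sim\mu^k}\,P(S,x).$$
Throughout, $0<\epsilon,\alpha\le\frac12$ and logarithms are natural.

**Definition 1** *$P$ is a $(k,\epsilon,\alpha)$-early predictor for $\mathcal C$ if it has size $k$ and, for every realizable $\mu$,*
$$\mu\{(x,y):\ y\,p_x(\mu)<\alpha\}\le\epsilon .$$
*Let $k_{\mathcal C}(\epsilon,\alpha)$ be the least such $k$, and let $k_{\mathcal C}(\epsilon)=\min_{\alpha}k_{\mathcal C}(\epsilon,\alpha)$.*

This is the inequality of [10], required for all distributions. We drop their restriction $k=O(\log d)$, and we let $P$ depend on $\epsilon$. Theorem 3 treats predictors that do not.

The definition captures voting on independent samples. The majority of $N$ such votes has expected error at most $\epsilon+e^{-N\alpha^2/2}$. Conversely, an advantage below $1/(2N)$ leaves the majority wrong with probability at least $1/4$ (ties are broken at random). So the members of a committee with expected error $\epsilon\le 1/8$ are $(k,4\epsilon,\frac1{2N})$-early predictors.

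For words $u,v$, let $u\wedge v$ be their longest common prefix.

**Definition 2** *An alternating tree of order $n$ in $\mathcal C$ consists of concepts $c_u\in\mathcal C$ and instances $x_v\in X$, indexed by $u,v\in[n]^n$, such that*
$$c_u(x_v)=(-1)^{|u\wedge v|}\qquad\text{for all }u,v .$$
*$\mathrm{Alt}(\mathcal C)$ is the supremum of the orders of such trees, or $0$ if there are none.*

A tree of order $n+1$ contains one of order $n$: append $1$ to each $u$ and $2$ to each $v$. These sign matrices arise by repeated disjoint union and complementation, so as bipartite graphs they are bi-complement reducible in the sense of [11]. Our main result is the following.

**Theorem 1** *Every class $\mathcal C$ falls into exactly one of three cases.*

1. *$\mathrm{Alt}(\mathcal C)<\infty$. Then there are $k$ and $a$, depending only on $\mathrm{Alt}(\mathcal C)$, such that $\mathcal C$ has a $(k,\epsilon,\epsilon^a)$-early predictor for every $\epsilon$.*
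2. *$\mathrm{Alt}(\mathcal C)=\infty$ and the VC dimension is finite. Then, with constants depending only on the VC dimension,*
$$k_{\mathcal C}(\epsilon,\alpha)=\Theta\left(\frac1{\sqrt\epsilon}+\frac1{\epsilon\log(1/\alpha)}\right).$$
3. *The VC dimension is infinite. Then $k_{\mathcal C}(\epsilon)=\infty$ for every $\epsilon<\frac12$.*

Thus $k_{\mathcal C}(\epsilon)$ is bounded, of order $1/\sqrt\epsilon$, or infinite. For a polynomial advantage $\alpha=\epsilon^{\Theta(1)}$, the middle rate becomes $1/(\epsilon\log\frac1\epsilon)$. The constant in the lower bound is absolute, which gives an amplification statement.

**Corollary 1** *If $\mathcal C$ has even one $(k,\epsilon,\alpha)$-early predictor with $k^2\epsilon\le2^{-11}$, then it has early predictors of bounded size and polynomial advantage at every accuracy.*

Next we add noise. Fix $0<\eta<\frac12$. A distribution $\mu$ on $Z$ is *$\eta$-noisy for $c$* if $\Pr_\mu[y\ne c(x)\mid x]\le\eta$ for every $x$ [18]. The rate is unknown and may vary with $x$, and a repeated instance receives a fresh label. An *$\eta$-tolerant* $(k,\epsilon,\alpha)$-early predictor must satisfy $\mu\{c(x)p_x(\mu)<\alpha\}\le\epsilon$ for all $c\in\mathcal C$ and all such $\mu$.

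**Theorem 2** *If $\mathcal C$ has finite Littlestone dimension, then there are $k$ and $a$, depending only on $\mathcal C$ and $\eta$, such that $\mathcal C$ has an $\eta$-tolerant $(k,\epsilon,\epsilon^a)$-early predictor for every $\epsilon$. Its vote reads at most one of the $k$ labels.*

*If the Littlestone dimension is infinite, then every $\eta$-tolerant $(k,\epsilon,\alpha)$-early predictor has $k\ge\frac1{40}\sqrt{\eta/\epsilon}$.*

Noise-tolerant early prediction therefore joins online learning and private learning [1, 8] as a characterization of Littlestone classes; see [16] for others.

A *star* is a set of instances $x_1,\dots,x_m$ with concepts $c_0,\dots,c_m$ such that, on this set, $c_i$ differs from $c_0$ exactly at $x_i$. The *star number* of Hanneke and Yang [13] is the supremum of the sizes of stars.

**Theorem 3** *A single predictor can be a $(k,\epsilon,\alpha(\epsilon))$-early predictor for all $\epsilon$, with $\alpha(\epsilon)>0$, if and only if the star number is finite. In that case $\alpha(\epsilon)$ can be taken polynomial in $\epsilon$.*

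Finally we return to the example of [10].

**Theorem 4** *For $m\ge3$, homogeneous linear separators on $\mathbb Q^m$ are in case 2 of Theorem 1.*

All these statements concern sample sizes. We make no claim about running time.

## 2 Early Predictors

This section proves Theorems 1 and 3. We will often use the bound
$$|p_x(\mu)-p_x(\mu')|\le2k\,d_{TV}(\mu,\mu').\tag{1}$$
We also need the inequalities of Markov and Bernstein [6]. If a polynomial $g$ of degree at most $k$ satisfies $|g|\le M$ on $[0,h]$, then
$$|g'|\le 2k^2M/h\ \text{ on }[0,h],\qquad |g(z)|\le M e^{2k\sqrt{|z|/h}}\ \text{ for all }z\in\mathbb C.\tag{2}$$
The last tool is uniform convergence.

**Theorem 5 [Vapnik and Chervonenkis [22]]** *For every $d$ and $\zeta>0$, all sufficiently large $r$ have the following property. For every family $\mathcal F$ of sets of VC dimension at most $d$ and every distribution $\kappa$, the empirical measure $\hat\kappa$ of $r$ independent draws satisfies $E\sup_{A\in\mathcal F}|\hat\kappa(A)-\kappa(A)|\le\zeta$.*

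A class that shatters $n^n$ instances contains an alternating tree of order $n$. Hence the three cases of Theorem 1 are exclusive and exhaustive. In case 3, an early predictor with $\epsilon<\frac12$ would give, by voting, a learner with a fixed sample size and expected error bounded away from $\frac12$. This is impossible on a large shattered set with random labels.

### 2.1 Classes without large alternating trees

If no predictor exists, duality gives a prior under which a sample and a test instance are explained equally well by either label. We add a block of positive examples that resemble the test instance, and pass to an explanation in which it is negative. We then add a block of negative examples that resemble it, and so on. Independent continuations of this process form an alternating tree. The use of minimax to produce a vote follows Moran and Yehudayoff [19].

**Proof of Theorem 1, case 1.** Put $n=\mathrm{Alt}(\mathcal C)+1$, so that the VC dimension is less than $n^n$. Let $\zeta=n^{-2n}/(2n+5)$, and take $r$ from Theorem 5 with $d=n^n$. Define
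$$k=(n+1)r,\qquad K_0=2,\qquad K_{j+1}=K_j\Big(\frac{K_j}{\zeta\epsilon}\Big)^r,\qquad\alpha=\frac{\zeta}{K_{n+1}} .$$
Then $\alpha\ge\epsilon^a$ for some $a=a(n)$. Assume for now that $X$ is finite, and suppose that there is no $(k,\epsilon,\alpha)$-early predictor.

*Step 1: a prior that hides the label.* Consider pairs $\omega=(\mu_\omega,\nu_\omega)$ of distributions on $Z$, with $\mu_\omega$ realizable and $\nu_\omega\le\mu_\omega/\epsilon$. Let the payoff of $P$ against $\omega$ be $E_{(x,y)\sim\nu_\omega}[y\,p_x(\mu_\omega)]$.

Every $P$ has payoff below $\alpha$ against some pair: take a $\mu$ on which it fails, and let $\nu$ be $\mu$ conditioned on the bad set. The payoff is linear in $P$, which ranges over a finite-dimensional cube, and the pairs form a compact set. By the minimax theorem there is a finitely supported prior $\pi$ against which every $P$ has payoff below $\alpha$.

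For $m\le k$ and $\sigma=\pm1$, define a measure on $Z^m\times X$ by
$$\lambda_m^\sigma(S,x)=\sum_\omega\pi(\omega)\,\mu_\omega^m(S)\,\nu_\omega(x,\sigma).\tag{3}$$
The best payoff against $\pi$ is $\|\lambda_k^+-\lambda_k^-\|_1$. Taking marginals, we get
$$\|\lambda_m^+-\lambda_m^-\|_1<\alpha\qquad\text{for all }m\le k.\tag{4}$$

*Step 2: an alternating process.* Write $\sigma_j=(-1)^j$. We construct a random instance $x$ and random blocks $S_0,\dots,S_n$, where $S_j$ consists of $r$ examples labeled $\sigma_j$, with two properties.

* **(A)** Given $S_0,\dots,S_{j-1}$, the $r$ instances of $S_j$ together with $x$ form a mixture of i.i.d. sequences.
* **(B)** The sample $(S_0,\dots,S_n)$ is realizable with probability at least $1-(2n+3)\zeta$.

For measures $\rho,\lambda$, write $\rho\preceq_e\lambda$ if $(\rho-\lambda)_+$ has total mass at most $e$. Let $\rho_j$ be the law of $(S_0,\dots,S_{j-1},x)$. We add the blocks one at a time and maintain
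$$\rho_j\ \preceq_{(2j+1)\zeta}\ K_j\,\lambda_{jr}^{\sigma_j}.\tag{5}$$
Start by drawing $x$ from $\rho_0=\lambda_0^++\lambda_0^-$. Then (5) holds by (4).

Suppose (5) holds for some $j\le n$, and write $S=(S_0,\dots,S_{j-1})$. For each $(S,x)$, divide the mass $\min(\rho_j,K_j\lambda^{\sigma_j}_{jr})(S,x)$ among the $\omega$ in proportion to the terms of (3). Assign the rest of $\rho_j(S,x)$ to a symbol $\bot$. This defines a random $\omega$ with $\Pr[\omega=\bot]\le(2j+1)\zeta$ and, for $\omega\neq\bot$,
$$\Pr(\omega,S,x)\le K_j\,\pi(\omega)\,\mu_\omega^{jr}(S)\,\nu_\omega(x,\sigma_j).\tag{6}$$
Let $\kappa$ be the conditional law of $x$ given $(\omega,S)$. Draw $r$ further instances independently from $\kappa$, label them $\sigma_j$, and call the result $S_j$. Property (A) holds by construction.

Call $(\omega,S)$ *heavy* if $\omega\ne\bot$ and $\Pr(\omega,S)\ge\zeta\pi(\omega)\mu_\omega^{jr}(S)$. The other pairs have total probability at most $(2j+2)\zeta$. For a heavy pair, (6) gives
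$$\kappa(x')\le\frac{K_j}{\zeta}\,\nu_\omega(x',\sigma_j)\le\frac{K_j}{\zeta\epsilon}\,\mu_\omega(x',\sigma_j)\qquad\text{for all }x'.$$
Multiplying (6) by $r$ such factors,
$$\Pr(\omega,S,S_j,x)\le K_{j+1}\,\pi(\omega)\,\mu_\omega^{(j+1)r}(S,S_j)\,\nu_\omega(x,\sigma_j).$$
Summing over $\omega$ shows that $\rho_{j+1}\preceq_{(2j+2)\zeta}K_{j+1}\lambda^{\sigma_j}_{(j+1)r}$. By (4), reversing the sign adds an error of at most $K_{j+1}\alpha\le\zeta$. This is (5) for $j+1$. The variable $\omega$ is now discarded, and the joint law of the earlier variables has not changed.

Property (B) follows from (5) at $j=n+1$, since $\lambda_k^\pm$ are supported on realizable samples.

*Step 3: the tree.* Attach a block $S_w$ to each word $w$ over $[n]$ of length at most $n$, starting from the empty word. Using fresh randomness, draw $S_w$ from the conditional law of $S_{|w|}$ given that the earlier blocks are those on the proper prefixes of $w$. At each leaf $v$, draw $x_v$ in the same way from the conditional law of $x$ given the blocks along $v$. If the blocks along a leaf $u$ are realizable, let $c_u$ be a concept that agrees with them, chosen as a function of those blocks.

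Fix leaves $u,v$ and put $j=|u\wedge v|$. The blocks along $u\wedge v$, together with $x_v$, have the law of $(S_0,\dots,S_j,x)$. Given these blocks, $c_u$ is independent of $x_v$. Moreover $c_u$, when defined, equals $\sigma_j$ on the instances of $S_j$. By (A), those instances and $x$ are independent draws from a random distribution $\kappa$. Theorem 5 therefore gives
$$\Pr[c_u\text{ is defined and }c_u(x_v)\ne\sigma_j]\le E\sup_{c\in\mathcal C\text{ agreeing with }S_j}\kappa\{c\ne\sigma_j\}\le\zeta ,$$
where an empty supremum is $0$.

By (B) and a union bound, the construction fails to give an alternating tree of order $n$ with probability at most
$$n^n(2n+3)\zeta+n^{2n}\zeta<1.$$
This contradicts $n>\mathrm{Alt}(\mathcal C)$.

*Step 4: countable $X$.* Exhaust $X$ by finite sets $X_i$. Each restricted class has a predictor $P_i$ with the same $k,\epsilon,\alpha$. Pass to a subsequence that converges pointwise to some $P$. For realizable $\mu$, let $\mu_i$ be $\mu$ conditioned on $x\in X_i$. By (1) and dominated convergence, $E_{\mu_i^k}P_i(S,x)\to p_x(\mu)$ for every $x$. Fatou's lemma gives $\mu\{y\,p_x(\mu)<\alpha\}\le\epsilon$. □

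### 2.2 Alternating trees force large samples

The argument repeatedly doubles the size of the expected vote, as in Beigel's lower bound for perceptrons [4]. It uses a Markov inequality for polynomials with bounded coefficients, of the kind used by Servedio, Tan and Thaler [21]. Put
$$\ell=\log(8/\alpha),\qquad t_0=\frac1{1024\,k\min(k,\ell)} .$$

**Lemma 1** *Let $q(t)=p_x((1-t)\mu+t\nu)$ for a predictor of size $k$. If $M\ge\alpha/2$ and $|q|\le3M$ on $[0,1]$, then $|q(t)-q(0)|<M$ for $0\le t\le t_0$.*

**Proof.** If $\ell\ge k$, use $|q'|\le6k^2M$ from (2). Otherwise put $h=\ell/k$. We can write $q(t)=\sum_j\beta_j\binom kjt^j(1-t)^{k-j}$ with $|\beta_j|\le1$. Hence $|q(z)|\le(1+2|z|)^k\le e^{2e\ell}$ on the circle $|z|=eh$.

Let $\tilde q$ be the Taylor polynomial of $q$ at $0$ of degree $m=\lceil7\ell\rceil\le8\ell$. By Cauchy's estimates, on $[0,h]$,
$$|q-\tilde q|\le e^{2e\ell}\sum_{j>m}e^{-j}\le e^{-\ell}\le M/4 .$$
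So $|\tilde q|\le4M$ there, and (2) gives $|\tilde q'|\le8m^2M/h\le512k\ell M$. As $t_0\le h$, we obtain $|q(t)-q(0)|\le3M/4$ for $t\le t_0$. □

**Lemma 2** *If $\mathrm{Alt}(\mathcal C)=\infty$, then every $(k,\epsilon,\alpha)$-early predictor satisfies $2\epsilon>t_0$.*

**Proof.** Suppose that $2\epsilon\le t_0$. Take an alternating tree whose order $n$ is very large in terms of $k$ and $\alpha$. Its instances are distinct, because $c_u$ separates $x_v$ from $x_{v'}$ whenever $|u\wedge v|=|v\wedge v'|+1$. We identify the instances with the leaves.

Let $U_w$ be the set of leaves that extend the word $w$. Call a leaf *plain* if it avoids the letter $1$; at least a quarter of the leaves are plain. Say that $\mu$ *fits* $w$ if each example $(v,y)$ in its support has $v\notin U_w$ and $y=(-1)^{|v\wedge w|}$. Then $\mu$ also fits every extension of $w$.

A *position of value $M$ and density $\beta$* consists of a word $w$, a distribution $\mu$ that fits $w$, and a set $B\subseteq U_w$ of plain leaves, such that
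$$|B|\ge\beta|U_w|\qquad\text{and}\qquad|p_x(\mu)|\ge M\ \text{ for all }x\in B.$$

*The first position.* The uniform distribution on the plain leaves, all labeled $+1$, is realized by $c_{1\cdots1}$. Under it, at least half of these leaves have $p_x\ge\alpha$. They have density at least $1/8$ in $U_w$ for some one-letter word $w$. Condition the distribution on avoiding $U_w$. By (1), for large $n$ this gives a position of value $\alpha/2$ and density $1/8$.

*Doubling.* Take a position of value $M\ge\alpha/2$ and density $\beta$. Keep at least half of $B$ so that $p_x(\mu)$ has a constant sign $\sigma$ on $B$. If $(-1)^{|w|}=\sigma$, pass to a child of $w$ in which $B$ is at least as dense, and restrict $B$ to that child. Now $(-1)^{|w|}=-\sigma$, and $B$ has density at least $\beta/2$.

Let $\nu$ be uniform on $B$ with label $-\sigma$. Each $\mu_t=(1-t)\mu+t\nu$ is realized by $c_u$, for any leaf $u$ extending $w1$. Under $\mu_{2\epsilon}$ the set $B$ has mass $2\epsilon$. So $p_x(\mu_{2\epsilon})$ has sign $-\sigma$ for at least half of the $x\in B$. For these $x$, Lemma 1 forces
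$$\max_{0\le t\le1}|p_x(\mu_t)|>3M.$$

Cover $[0,1]$ to within $\alpha/(8k)$ by at most $6k/\alpha$ points. By (1) and the pigeonhole principle, there are one value of $t$ and a set $B'\subseteq B$ on which $|p_x(\mu_t)|\ge5M/2$, where $B'$ has density at least $\beta'=\beta\alpha/(24k)$ in $U_w$. Choose a child $w'$ of $w$ in which $B'$ has density at least $\beta'$.

Let $\nu'$ be $\nu$ conditioned on avoiding $U_{w'}$. Then $(1-t)\mu+t\nu'$ fits $w'$. Since $\nu(U_{w'})\le2/(n\beta)$, replacing $\nu$ by $\nu'$ changes $p_x$ by at most $\alpha/4\le M/2$ when $n$ is large. We have obtained a position of value $2M$ and density $\beta'$.

Each step lengthens the word by at most two, and the densities do not depend on $n$. For large $n$ we can therefore perform $\lceil\log_2(4/\alpha)\rceil$ steps. The value then exceeds $1$, which is impossible. □

Since $\ell\le4\log(1/\alpha)$, Lemma 2 proves the lower bound in case 2. It also shows that $k^2\epsilon>2^{-11}$ whenever $\mathrm{Alt}(\mathcal C)=\infty$. Together with case 1, this proves Corollary 1.

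### 2.3 The matching upper bound

The idea here comes from [20]: learn from random counterexamples, and find them with a quadratic saving. We give a direct classical proof in order to avoid logarithmic factors. The recursion is modeled on Hanneke's [12]. Trading degree against weight by grouping is a standard device [14].

**Proof of the upper bound in Theorem 1, case 2.** Let $\mu$ be realized by a target $c$. A *query* is a pair $(\psi,\theta)$ with $\psi:Z\to[0,1]$ and $0<\theta\le1$. Put $u=E_\mu\psi$. The answer is either $\bot$ or a fresh draw from $\psi\mu/u$. If $u\ge\theta$, the latter must have probability at least $\frac12$.

*Learning from queries.* For a list $H$ of concepts, let $f_H(z)$ be the fraction of its members that err on $z$, and put $\psi_H=(f_H-\frac14)_+^8$. Let $\theta_t=2^{-10}9^{-t}$. For a sample $T$, the procedure $L(0,T)$ returns one concept, consistent with $T$ if possible. For $t\ge1$, the procedure $L(t,T)$ is:

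1. Compute $H_1=L(t-1,T)$.
2. Ask the query $(\psi_{H_1},\theta_t)$ a total of $r$ times, and let $T'$ be the examples received.
3. Compute $H_2=L(t-1,T\cup T')$, and return the concatenation $H$ of $H_1$ and $H_2$.

We claim that, for a suitable $r$ depending only on the VC dimension, $E\,E_\mu\psi_H\le9^{-t}$ for every $T$ consistent with $c$. This is clear for $t=0$. For $t\ge1$, put $g_i=(f_{H_i}-\frac14)_+$. Considering the cases $g_2=0$, $g_2\ge3g_1$ and $0<g_2<3g_1$ gives
$$\psi_H\le\Big(\frac{g_1+g_2}2\Big)^8\le2^{-8}\psi_{H_1}+(2/3)^8\psi_{H_2}+2^8\,\psi_{H_1}\mathbf 1[f_{H_2}>\tfrac14].$$
By induction, the first two terms contribute at most $\frac1{18}9^{-(t-1)}=\frac129^{-t}$.

For the third term, condition on $H_1$ and let $u=E_\mu\psi_{H_1}$. If $u\ge\theta_t$, then $T'$ consists of a binomial number, of mean at least $r/2$, of draws from $\nu=\psi_{H_1}\mu/u$. By Theorem 5 we can choose $r$ so that the largest $\nu$-error of a concept consistent with $T'$ has expectation at most $2^{-16}$. All members of $H_2$ are consistent with $T'$, so $E\,\nu\{f_{H_2}>\frac14\}\le2^{-14}$. Allowing also for $u<\theta_t$, the third term contributes at most
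$$2^8\big(2^{-14}9^{-(t-1)}+\theta_t\big)\le\tfrac129^{-t}.$$
This proves the claim.

Let $\tau$ be least with $4^89^{-\tau}\le\epsilon/4$, and let $h$ be the majority vote of $L(\tau,\emptyset)$. Where $h$ errs we have $\psi_H\ge4^{-8}$, so its expected error is at most $\epsilon/4$. Hence $E[y\,h(x)]\ge\frac12$ outside a set of $\mu$-mass at most $\epsilon$. The procedure asks $2^{\tau-t}r$ queries with parameter $\theta_t$, in a fixed order.

*Simulating a query with signed weights.* Fix an integer $b\ge1$. Mark each example $z$ that we read with probability $\psi(z)$. If $b\theta\ge1$, read $\lceil1/\theta\rceil$ examples and return the first marked one, or $\bot$ if there is none. This is a valid answer, and we give it weight $1$.

Otherwise let $m=\lceil2/\sqrt{b\theta}\rceil$, and define $F$ by $F(\sin^2\phi)=\big(\frac{\sin m\phi}{m\sin\phi}\big)^2$. Then $0\le F(v)\le\min(1,1/(m^2v))$ on $[0,1]$. Squaring the expansion of $\sin m\phi$ in powers of $\sin\phi$ and $\cos\phi$ gives
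$$F(v)=\sum_j\gamma_j\binom{m-1}jv^j(1-v)^{m-1-j},\qquad\gamma_0=1,\quad|\gamma_j|\le4^{m-1}.$$
Read $m-1$ groups of $b$ examples, and let $J$ be the number of groups that contain a mark. Give weight $\gamma_J$ to the answer $\bot$, and weight $1-\gamma_J$ to the first marked example.

In expectation, $\bot$ receives weight $F(v)$, where $v=1-(1-u)^b$. The remaining weight $1-F(v)$ is distributed as $\psi\mu/u$. If $u\ge\theta$, then $v\ge b\theta/2$ and so $F(v)\le\frac12$. The expected weights are therefore the law of a valid answer. The total absolute weight is at most $4^m$. In both cases we read at most $2\sqrt{b/\theta}$ examples.

*The predictor.* Give each query its own part of the sample $S$. Let $W$ be the product, over all queries, of the bounds $1$ or $4^m$. For each sequence of answers, multiply the resulting $h(x)$ by the product of the weights. Sum over the sequences, average over the marks, and divide by $W$.

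This defines $P(S,x)\in[-1,1]$ with $p_x(\mu)=E[h(x)]/W$. So $P$ is a $(k,\epsilon,\frac1{2W})$-early predictor. Since $\sum_t2^{\tau-t}3^t=O(1/\sqrt\epsilon)$, we have
$$k=O\big(\sqrt{b/\epsilon}\big),\qquad\log W=O\big(1/\sqrt{b\epsilon}\big).$$
If $\alpha>\frac14$, take $b=\lceil1/\theta_\tau\rceil$, so that $W=1$. Otherwise take $b=\lceil A/(\epsilon\log^2(1/\alpha))\rceil$ for a large constant $A$. In both cases $1/(2W)\ge\alpha$ and $k$ is as stated. This completes the proof of Theorem 1. □

### 2.4 One predictor for all accuracies

**Proof of Theorem 3.** Suppose that $P$ works for all $\epsilon$. Then $y\,p_x(\mu)>0$ at every atom $(x,y)$ of every realizable $\mu$. Let $\mu$ be uniform on a star of size $m\ge2$, labeled by $c_0$, and let $\mu_i$ be $\mu$ conditioned on $x\ne x_i$.

Adding a small mass at $x_i$, with either label, keeps $\mu_i$ realizable. By continuity, $p_{x_i}(\mu_i)=0$. Now (1) gives $|p_{x_i}(\mu)|\le2k/m$ for every $i$, and so $m\le2k/\alpha(\frac12)$.

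Conversely, let $s\ge1$ bound the star number. We use the selective classifier of [9]. A realizable sample *forces* $x$ if all concepts consistent with it agree at $x$. On a sample of size $s$, let $P$ output the forced label if there is one, and $0$ otherwise. It never votes against the target.

Among $m+1$ examples, those not forced by the others form a star. By symmetry, $m=\lceil2s/\epsilon\rceil$ random examples fail to force a fresh instance with probability at most $\epsilon/2$. So outside a set of mass $\epsilon$, each $x$ is forced with probability at least $\frac12$.

A minimal subsample that forces $x$ is also a star, and so has size at most $s$. By a union bound, $s$ random examples force such an $x$ with probability at least $\frac12m^{-s}$. □

## 3 Noise Tolerance

Noise of a known constant rate $\eta$ does not increase the required sample size. One replaces each observed label $y$ by the signed combination $\frac{(1-\eta)\delta_y-\eta\delta_{-y}}{1-2\eta}$ and rescales, which multiplies the advantage by $(1-2\eta)^k$ (compare [5]). When the rate varies with the instance, this correction is unavailable.

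We quote a fact due to Shelah and Hodges; see [1]. A class has infinite Littlestone dimension if and only if, for every $n$, it realizes all threshold functions on some sequence of $n$ instances. This condition is symmetric in instances and concepts. So a class has finite Littlestone dimension if and only if its dual class does.

### 3.1 A predictor that reads one label

The predictor copies the label of an example that resembles $x$, as do the predictor of [10] and the similarity functions of [2]. Here resemblance is decided from unlabeled instances, using a sampled form of the good sets of Malliaris and Shelah [17].

**Proof of Theorem 2, first part.** The *sides* of a concept $c$ are the sets $\{c=1\}$ and $\{c=-1\}$. We use Shelah's rank on subsets of $X$. The empty set has rank $-1$, and a nonempty set has rank at least $0$. A set has rank at least $j+1$ if its intersections with both sides of some concept have rank at least $j$. The rank $R$ of $X$ is the Littlestone dimension of the dual class, so it is finite.

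For $0\le m\le R+1$, an *$m$-cell* is an intersection of $m$ sides that has rank at most $R-m$. Thus $X$ is the $0$-cell, and every $(R+1)$-cell is empty. If $m\le R$, every concept cuts an $m$-cell into two parts, at least one of which is an $(m+1)$-cell.

Put $\gamma=1-2\eta$ and $\theta=\gamma/4$. The cells form a family of finite VC dimension. By Theorem 5, choose $k$ so that, for any distribution and with probability at least $\frac12$, a sample of size $k$ estimates the masses of all cells to within $\theta/2$.

For $m\le R$, call $T\in X^k$ *$m$-good* if some $m$-cell contains all its entries and no $(m+1)$-cell contains more than $\theta k$ of them. Let $A_m(T)$ be a fixed such $m$-cell. If $T$ is not $m$-good, let $A_m(T)=\emptyset$. For a distribution $D$ on $X$, put
$$w_m(x)=\Pr_{T\sim D^k}[x\in A_m(T)],\qquad\varphi(s)=\tfrac14\big(s(\theta/2)^R\big)^k .$$

*Claim. If $B$ is contained in an $m$-cell and $D(B)\ge s>0$, then $w_{m'}(x)\ge\varphi(s)$ for some $x\in B$ and some $m'$ with $m\le m'\le R$.*

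To see this, start with $m'=m$ and with $\kappa$ equal to $D$ conditioned on $B$. While some $(m'+1)$-cell has $\kappa$-mass at least $\theta/2$, condition $\kappa$ on it and increase $m'$. This stops with $m'\le R$. At that point $\kappa$ is $D$ conditioned on a set $B'\subseteq B$ with $D(B')\ge s(\theta/2)^R$.

With probability at least $\frac12$, a sample $T\sim\kappa^k$ is $m'$-good and satisfies $\kappa(A_{m'}(T))\ge\frac12$. Hence some $x\in B'$ lies in $A_{m'}(T)$ with probability at least $\frac14$. The claim follows from $D^k\ge D(B')^k\kappa^k$.

Now set $s=\epsilon/(R+1)$ and $\delta=\gamma/(6(R+1))$. Define increasing weights by
$$\Lambda_0=\frac1{\varphi(s)},\qquad\Lambda_{m+1}=\frac{\Lambda_m}{\delta\,\varphi(s\delta/\Lambda_m)},\qquad\Lambda=\sum_{m=0}^R\Lambda_m .$$
Then $\Lambda$ is polynomial in $1/\epsilon$. For a sample $S$ with instances $T$ and average label $\bar y$, let
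$$P(S,x)=\frac{\bar y}{\Lambda}\sum_{m=0}^R\Lambda_m\mathbf 1[x\in A_m(T)].$$
To cast this vote, one either tosses a fair coin or copies the label of one random example. The probabilities of the two options depend only on $T$ and $x$.

Let $\mu$ be $\eta$-noisy for $c$, with marginal $D$. For $m$-good $T$, let $A'_m(T)$ be one of the two parts into which $c$ cuts $A_m(T)$, chosen to be an $(m+1)$-cell. For other $T$, let it be empty. If $x\in A_m(T)\setminus A'_m(T)$, then at least a fraction $1-\theta$ of the entries of $T$ have true label $c(x)$. Therefore
$$c(x)E[\bar y\mid T]\ge(1-\theta)\gamma-\theta\ge\gamma/2.$$
With $v_m(x)=\Pr_T[x\in A'_m(T)]$ and $V=\sum_m\Lambda_mw_m$, it follows that
$$\Lambda\,c(x)p_x(\mu)\ge\frac\gamma2V(x)-\frac32\sum_m\Lambda_mv_m(x).\tag{7}$$

The claim with $m=0$ shows that $D\{V<1\}<s$. For $m<R$, let
$$B_m=\{x:\ V(x)\ge1,\ \Lambda_mv_m(x)>\delta V(x)\}.$$
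Suppose that $D(B_m)\ge s$. Then $E_T\,D(B_m\cap A'_m(T))\ge s\delta/\Lambda_m$. So some subset of $B_m$ of at least this mass lies in an $(m+1)$-cell. The claim gives an $x\in B_m$ with
$$V(x)\ge\Lambda_{m+1}\,\varphi(s\delta/\Lambda_m)=\Lambda_m/\delta .$$
This contradicts $\delta V(x)<\Lambda_mv_m(x)\le\Lambda_m$. Hence $D(B_m)<s$.

Finally, $v_R=0$. So outside a set of mass $(R+1)s=\epsilon$, we have $V\ge1$ and $\Lambda_mv_m\le\delta V$ for all $m$. There (7) gives $c(x)p_x(\mu)\ge\gamma/(4\Lambda)$. □

### 3.2 Thresholds under noise

**Proof of Theorem 2, second part.** Suppose that $P$ is $\eta$-tolerant and that $k^2\epsilon<\eta/1600$. Take instances $1,\dots,n$ on which $\mathcal C$ realizes every threshold, negative on the left and positive on the right. Here $n$ is very large in terms of $k,\alpha,\eta$.

Say that $\mu$ *surrounds* $B\subseteq[n]$ if it is supported on $[n]\setminus[\min B,\max B]$ and is $\eta$-noisy for the labeling that is negative to the left of $B$ and positive to its right. Such distributions form a convex set. A *position of value $M$* is a set $B$ and a distribution $\mu$ that surrounds it, with $|p_x(\mu)|\ge M$ on $B$. Every set $B$ below has size $\Omega(n)$, with constants depending on $k,\alpha,\eta$.

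We use the following operation twice. Let $Q=\lceil4k/\alpha\rceil$. Suppose $\nu$ is uniform on a set $B$ with a constant label, and that $Q$ divides $|B|$, which can be arranged beforehand by discarding points. Suppose at least half of the points of $B$ are designated. Cut $B$ into $Q$ equal consecutive blocks, and choose a block $U$ in which at least half of the points are designated. Define:

* $B'$, the set of designated points in $U$;
* $\nu'$, the distribution $\nu$ conditioned on avoiding $U$;
* $\nu_0$, the distribution with the same marginal as $\nu'$, labeled $-1$ to the left of $U$ and $+1$ to its right.

By (1), replacing $\nu$ by $\nu'$ in a mixture changes $p_x$ by at most $\alpha/2$. Also, $(1-t)\nu_0+t\nu'$ surrounds $B'$ for $0\le t\le\eta$.

*The first position.* Let $\nu$ be uniform on $[n]$ with label $+1$, and designate the points with $p_x(\nu)\ge\alpha$. Then $p_x(\nu')\ge\alpha/2$ on $B'$. By (2), for each $x\in B'$,
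$$\max_{0\le t\le\eta}|p_x((1-t)\nu_0+t\nu')|\ge2M_0,\qquad\text{where } M_0=\tfrac\alpha4e^{-2k/\sqrt\eta}.$$
Round $t$ to a fine finite grid, using (1), and apply the pigeonhole principle. This gives a position of value $M_0$.

*Doubling.* Take a position $(B,\mu)$ of value $M\ge M_0$. Keep at least half of $B$ so that $p_x(\mu)$ has a constant sign $\sigma$. Let $\nu$ be uniform on $B$ with label $-\sigma$. The distribution $(1-2\epsilon)\mu+2\epsilon\nu$ is $\eta$-noisy for a threshold at one end of $B$. Under it, at least half of the points of $B$ satisfy $-\sigma p_x\ge\alpha$. Designate these points and apply the operation.

Put $\nu_1=(1-\eta)\nu_0+\eta\nu'$. For $x\in B'$, consider the polynomial
$$q_x(s,t)=p_x\big((1-s-t)\mu+s\nu_0+t\nu_1\big).$$
At $(s^*,t^*)=(-2\epsilon(1-\eta)/\eta,\ 2\epsilon/\eta)$, the argument of $p_x$ is $(1-2\epsilon)\mu+2\epsilon\nu'$. So $q_x(s^*,t^*)$ has sign $-\sigma$, and it differs from $q_x(0,0)$ by more than $M$.

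Suppose that $|q_x|\le3M$ on $[0,\frac12]^2$. Applying (2) in each variable gives $|q_x|\le3e^4M$ for complex $s,t$ of modulus at most $1/(2k^2)$. The Schwarz lemma on the complex line through $0$ and $(s^*,t^*)$ then gives
$$|q_x(s^*,t^*)-q_x(0,0)|\le6e^4M\cdot2k^2\cdot\frac{2\epsilon}\eta<M,$$
a contradiction.

Hence $|q_x|>3M$ somewhere in the square. Every point of the square corresponds to a distribution that surrounds $B'$. Rounding to a finite grid and applying the pigeonhole principle gives a position of value $2M$.

After a number of steps that does not depend on $n$, the value exceeds $1$. This is impossible. □

## 4 Applications for linear separators

**Proof of Theorem 4.** The VC dimension is $m$, so it suffices to find alternating trees. Fix $n$. By induction on $L$, we construct rational points $x_v$ and nonvertical rational lines $l_u$ in the plane, for $u,v\in[n]^L$. The point $x_v$ will lie strictly above $l_u$ if $|u\wedge v|$ is even, and strictly below it otherwise.

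For $L=0$, take one point above one line. Given the configuration for $L$, reflect it in the horizontal axis, which exchanges above and below. For each $i\in[n]$, make a copy of the result by the map
$$(s,t)\longmapsto(i+\delta s,\ i^2+2i\delta s+\delta^2t),$$
and prefix its indices with $i$. This map preserves above and below, so the signs within each copy are as required.

As $\delta\to0$, the lines of copy $i$ tend to the tangent of the parabola $t=s^2$ at $s=i$. The points of copy $j$ tend to $(j,j^2)$, which lies strictly above that tangent when $j\ne i$. So a small rational $\delta>0$ also gives the required signs between copies.

Take $L=n$. Represent the point $(s,t)$ by $(s,t,1)$, and the line $t=As+B$ by the weight vector $(-A,1,-B)$. This gives an alternating tree of order $n$ for homogeneous separators in dimension three, and hence in every higher dimension. □

One example per voter suffices under the uniform distribution [10]. Without that assumption, no bounded number suffices, even for halfplanes in the plane.

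Several other familiar classes are in case 1.

* **Classes of VC dimension one.** A tree of order $3$ shatters $\{x_{111},x_{121}\}$, so $\mathrm{Alt}\le2$.
* **Intersection-closed classes of finite VC dimension $d$,** such as axis-parallel boxes. In a tree of order $n\ge2$, we have $c_{i1\cdots1}(x_{j2\cdots2})=-1$ exactly when $i=j$. Intersections of these concepts shatter $n-1$ points, so $\mathrm{Alt}\le d+1$.
* **Classes of finite Littlestone dimension or finite star number,** by Theorems 2 and 3 together with Lemma 2.
* **The dual of any class in case 1,** since Definition 2 is symmetric.

Thresholds have VC dimension one and infinite Littlestone dimension. So they have early predictors of bounded size under noise of a known constant rate, but not when the rate may vary below the same bound.

## 5 Conclusions and Further Research

Whether a class can be learned by voting over independent samples of bounded size depends on a forbidden pattern. The pattern is the alternating tree when there is no noise, and the family of thresholds under bounded noise. It is the star when one predictor must serve for all accuracies. In the first two settings, a class that contains arbitrarily large copies of the pattern needs $\Omega(1/\sqrt\epsilon)$ examples per voter.

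Two questions remain open. First, the predictor in case 1 comes from a minimax argument, and the bounds on its size and on the exponent $a$ grow very quickly with $\mathrm{Alt}(\mathcal C)$. An explicit construction with better bounds would be valuable. Second, for classes of infinite Littlestone dimension, Theorem 2 gives only a lower bound. We do not know whether $O(1/\sqrt\epsilon)$ examples per voter suffice under bounded noise for every class of finite VC dimension.

## References

[1] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[2] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. *ICML*, 2006.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

[4] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

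[5] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

[6] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[7] L. Breiman. Bagging predictors. *Machine Learning*, 24(2), 1996.

[8] M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

[9] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11, 2010.

[10] S. Fine, R. Gilad-Bachrach, E. Shamir and N. Tishby. Noise tolerant learning using early predictors. Manuscript, The Hebrew University.

[11] V. Giakoumakis and J.-M. Vanherpe. Bi-complement reducible graphs. *Advances in Applied Mathematics*, 18, 1997.

[12] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

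[13] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

[14] A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7, 2006.

[15] K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023. arXiv:2212.02264.

[16] M. Malliaris and S. Moran. The unstable formula theorem revisited via algorithms. arXiv:2212.05050.

[17] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 366, 2014.

[18] P. Massart and É. Nédélec. Risk bounds for statistical learning. *The Annals of Statistics*, 34(5), 2006.

[19] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[20] W. Salmon, S. Strelchuk and T. Gur. Provable advantage in quantum PAC learning. *COLT*, 2024. arXiv:2309.10887.

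[21] R. Servedio, L.-Y. Tan and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.

[22] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.
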